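# Shortest Rewritings of Atomic Queries on Path Views Have Worst-Case Length $2^{\Theta(N^2/\log N)}$, Already with Twelve Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path view with a binding pattern is a function that follows a fixed sequence of relations from an input value. Romero, Preda, Amarilli and Suchanek gave a polynomial-time test for the existence of an equivalent plan for an atomic query over such functions, under unary inclusion dependencies. We determine how long the plans can be. For functions with $N$ atoms in total, a shortest plan has $2^{\Theta(N^2/\log N)}$ calls in the worst case. The upper bound is uniform over all binary schemas and unary inclusion dependencies. The lower bound holds with six relations, fixed dependencies, eleven fixed functions of at most four atoms, and one further function with a single output. In this restricted setting, deciding whether a plan exists is PTIME-complete. Our method also shows that membership in subsemigroups of $\mathrm{SL}_2(\mathbb Z)$ is NP-hard with eleven generators.

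## 1 Introduction

A view with a binding pattern [2] is a query that can be evaluated only once a value is supplied for its input. It is the usual model of a Web service, where the client sees only what a few functions return. To answer a query, the client chains calls into a plan.

Suppose that a library offers two functions. The function *getBooks* maps an author to her books, and *getAuthors* maps a book to its authors and their birthplaces. To find the birthplace of Ada, we call *getBooks* on Ada, pass the results to *getAuthors*, and keep the rows about Ada. If everyone with a birthplace has written a book, this plan returns exactly the right answers: it is an *equivalent rewriting*. The condition that we used is a *unary inclusion dependency* (UID).

Romero, Preda, Amarilli and Suchanek [1] study this situation for atomic queries and path-shaped functions. Their algorithm tests in polynomial time whether a rewriting exists, and then enumerates rewritings from a context-free grammar. They note that the plans are not guaranteed to have polynomial size. Their real services, however, have between 2 and 24 functions, and the plans that they display have at most six calls. One could hope that long plans require many functions or many relations.

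We show that this hope is unfounded. If the functions have $N$ atoms in total and a rewriting exists, then there is one with $2^{O(N^2/\log N)}$ calls. This bound is attained, up to the constant in the exponent, by adding *one* function to a fixed service of eleven short functions. The lower bound also applies to clients that choose their calls adaptively from the values seen so far. It is a worst-case statement: the added function is long and artificial.

The main tool is a way to store an automaton in a single element of a free group. Ten fixed elements suffice to cut any transition out of this word. A counting argument shows that they cannot forge anything else, provided that no cycle of the automaton cancels completely. Applied recursively, the tool also removes the logarithmic cost of writing down state names. This second use is what makes the bound tight.

We discuss related work in Section 2 and fix notation in Section 3. Section 4 states the results, and Section 5 presents the construction. The appendix contains all proofs.

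## 2 Related Work

**Equivalent Rewritings.** Rewritings under binding patterns go back to Rajaraman, Sagiv and Ullman [2]. Benedikt et al. [3] derive plans from proofs under much more general constraints. We use the model of [1], and we borrow from it the idea of reading a call as a walk that goes forward and then back. A follow-up paper [4] bounds the number of minimal "smart" plans without constraints. We instead bound the length of equivalent plans.

**Rational Index.** The closest result comes from formal languages. The rational index of a language [6] is the worst-case length of a shortest word in its nonempty intersection with the language of an $n$-state automaton. Pierre [7] proved that it is $2^{O(n^2/\log n)}$ for each fixed context-free language, and that this is tight for the Dyck language on two pairs of brackets. The growth rate that we obtain is therefore his. For a fixed schema, his upper bound could replace our Lemma A.1, and our Section 5.2 is a self-contained version of the same doubling phenomenon.

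We go beyond his theorem in both directions. Our upper bound has one constant for all schemas and dependencies, although the underlying language varies with them. As for the lower bound, translating an automaton directly takes one function per transition, and over a fixed schema it also loses logarithmic factors. We use twelve functions and lose only a constant factor in the exponent.

**Submonoids of Free Groups.** Membership in a finitely generated submonoid of a free group is in PTIME [8], and it is PTIME-hard already for subgroups [9]. For subsemigroups of $\mathrm{SL}_2(\mathbb Z)$ it is NP-hard [10]. These hardness proofs use unboundedly many generators, and we know of no earlier ones for a fixed number. Very few generators can force short products: for a basis of the free group of rank two, each letter is a product of quadratically many basis elements and their inverses [13].

Turning states into letters (Lemma 5.1) is a standard device [10, 11]. Concatenating many rules into one long rule goes back at least to Matiyasevich [12]. Our contribution is a version of this idea that is sound in a free group and can be iterated.

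**Orthogonal Works.** Two-way regular path queries over DL-Lite are PTIME-complete in combined complexity [5]. There are also recent time lower bounds for pushdown reachability [16]. In both settings, the input contains an arbitrary automaton.

## 3 Preliminaries

**Schema and Dependencies.** All relations are binary. Each relation $s$ has an inverse $s^-$, and we identify $s^-(y,x)$ with $s(x,y)$. An *instance* is a possibly infinite set of facts. The UID $s\leadsto s'$ says that every element with an outgoing $s$-fact has an outgoing $s'$-fact. Both $s$ and $s'$ may be inverses. We close sets of UIDs under reflexivity and transitivity.

**Functions.** A *path function* has a body $s_1(x_0,x_1),\dots,s_n(x_{n-1},x_n)$. Its input is $x_0$, some of the other variables are outputs, and the rest are existential. Its *skeleton* is the word $s_1\cdots s_n$. The *size* of a set of functions is its total number of atoms.

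**Execution Plans.** A *plan* is a sequence of calls with a distinguished variable $x$. The input of a call is a constant or a variable of an earlier call. Its outputs are variables or constants, and variables may be repeated. The *semantics* of the plan is the conjunction of the bodies of its calls, with fresh existential variables, projected on $x$. The plan is *equivalent* to the atomic query $q(x)\leftarrow r(a,x)$ if both have the same results on all instances that satisfy the UIDs.

**Free Groups.** For an alphabet $\Gamma$, let $\Gamma^\pm$ consist of its letters and their inverses. A word is *reduced* if it has no factor $ss^-$ with $s\in\Gamma^\pm$. We write $F(\Gamma)$ for the free group, $1$ for its identity, and $w^-$ for the inverse of $w$. We use three standard facts [15]:

- For distinct letters $c,d$, the elements $c^jdc^{-j}$ with $j\geq0$ freely generate a subgroup.
- Every finite subset of $F(\Gamma)$ is mapped injectively by some homomorphism to a finite group.
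- The matrices $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a subgroup of $\mathrm{SL}_2(\mathbb Z)$.

**Chase.** The chase $I^*$ of the fact $r(a,b)$ is a tree. Its nodes are the reduced words $s_1\cdots s_n$ with $r\leadsto s_1$ and $s_i^-\leadsto s_{i+1}$, and its facts are $s(u,us)$. The root is $a$, and the word $r$ is $b$. The instance $I^*$ satisfies the UIDs, and each node has at most one $s$-successor for each $s$. The subtree below a nonempty word depends only on its last letter. When we evaluate a plan on $I^*$, we take all nodes except $a$ to differ from the constants of the plan.

The following criterion is standard, and it also underlies [1].

**Property 3.1.** *A plan is equivalent to $q$ iff its semantics contains the atom $r(a,x)$ and has an embedding in $I^*$ that maps $x$ to $b$.*

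**Automata.** An *automaton* over $\Gamma$ is a finite directed multigraph whose edges are labeled by possibly empty words over $\Gamma^\pm$. It has a start state and a different final state, and a path from the former to the latter is *accepting*. The *value* of a path is the product of its labels in $F(\Gamma)$. We write $L(\mathcal A)$ for the set of values of accepting paths. An automaton is *proper* if no nonempty closed path has value $1$.

Logarithms are in base 2.

## 4 Problem Statement and Main Results

We ask how many calls a shortest equivalent plan can have, in terms of the size of the functions. We first define the service used in all our lower bounds, and then state the results.

### 4.1 A fixed service

**Definition 4.1 (Fixed service).** The relations are $r$ and the five letters of $\Sigma=\{\alpha,\beta,\#,\lambda,\rho\}$. The query is $q(x)\leftarrow r(a,x)$. The UIDs are $s\leadsto s'$ for all $s\in\Sigma^\pm\cup\{r\}$ and $s'\in\Sigma^\pm$.

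For a nonempty word $w$ over $\Sigma^\pm$, let $f_w$ be the function with skeleton $w$ whose only output is its last variable. The set $\mathcal F_0$ consists of the function
$$\mathit{get}(\underline{x},y,z)\leftarrow\alpha^-(x,y),\ r(y,z)$$
with input $x$, and of the functions $f_w$ for the ten *fixed words*
$$\#^-\lambda,\quad \lambda^-,\quad \rho,\quad \rho^-\#^-,\quad \lambda^-g\lambda,\quad \rho^-g\rho\qquad\text{where } g\in\{\alpha,\ \beta,\ \beta^-\alpha^-\}.$$

For a word $W$ over $\Sigma^\pm$, let $D(W)$ be the least number of factors in a product of fixed words and copies of $W$ that equals $\alpha$ in $F(\Sigma)$. We put $D(W)=\infty$ if there is no such product.

An *adaptive client* is a deterministic algorithm that calls functions only on $a$ and on values returned earlier. It must output the results of $q$ on every finite instance that satisfies the UIDs.

**Property 4.2.** *The query $q$ has an equivalent plan over $\mathcal F_0\cup\{f_W\}$ iff $D(W)$ is finite. In that case, every equivalent plan has more than $D(W)$ calls, and every adaptive client makes more than $D(W)$ calls on some finite instance.*

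### 4.2 Result statements

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. If an atomic query has an equivalent plan under a set of UIDs, over path functions of size $N\geq2$, then it has one with at most $2^{CN^2/\log N}$ calls.*

Our main result is that a single varying function reaches this bound.

**Theorem 4.4.** *There is a constant $c>0$ such that, for every large enough $N$, some word $W$ of length at most $N$ has the following properties in the setting of Definition 4.1. The query $q$ has an equivalent plan over $\mathcal F_0\cup\{f_W\}$, and every such plan has at least $2^{cN^2/\log N}$ calls. Every adaptive client makes at least that many calls on some finite instance.*

Hence no algorithm that writes out a plan call by call can run in time $2^{o(N^2/\log N)}$, even on services with twelve functions. The decision problem also keeps its full complexity there.

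**Theorem 4.5.** *In the setting of Definition 4.1, it is PTIME-complete under logspace reductions to decide, given a word $W$ over $\Sigma^\pm$, whether $q$ has an equivalent plan over $\mathcal F_0\cup\{f_W\}$.*

The same method has a consequence outside databases.

**Proposition 4.6.** *There are ten fixed matrices and a fixed target in $\mathrm{SL}_2(\mathbb Z)$ for which the following problem is NP-hard: given one more matrix of $\mathrm{SL}_2(\mathbb Z)$ in binary, decide whether the target lies in the semigroup generated by the eleven matrices.*

## 5 Construction

We build the word $W$ of Theorem 4.4 in three steps. We first show how to pack a proper automaton into one word. We then define a grammar with registers whose derivations are very large. Finally, we encode this grammar with a constant number of letters per register value.

### 5.1 Packing an automaton into one word

Let $\mathcal A$ be an automaton over $\Gamma$. Give each state $p$ a *name* $[p]$ in a larger free group, so that the names and the letters of $\Gamma$ together freely generate a subgroup. One state may be exempted from this condition and named $1$. The *entry* of an edge from $p$ to $p'$ with label $w$ is $[p]^-w[p']$. The entries along a path telescope, and the next lemma gives the converse.

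**Lemma 5.1.** *If a product of $n$ entries equals $[p]^-g[p']\neq1$ with $g\in F(\Gamma)$, then $\mathcal A$ has a path from $p$ to $p'$ with value $g$ and at most $n$ edges. If $\mathcal A$ is proper, then no nonempty product of entries equals $1$.*

Now let $e_1,\dots,e_n\in F(\Delta)$ with $n\geq2$, and let $\#\notin\Delta$. Their *table* is
$$W=e_1\,\#\,e_2\,\#\cdots\#\,e_n.$$
An *eraser* is an element $\#^-h$ or $h\#^-$, where $h\in F(\Delta)$ is arbitrary. Erasers can cut any $e_i$ out of the table. For $n=3$, for instance, we have $e_2=(\#^-e_1^-)\,W\,(e_3^-\#^-)$. Although $h$ is arbitrary, the erasers yield nothing new in $F(\Delta)$:

**Lemma 5.2.** *Assume that no nonempty product of the $e_i$ equals $1$. If a nonempty product of erasers and $\ell$ copies of $W$ lies in $F(\Delta)$, then it equals a nonempty product of the $e_i$ with at most $\ell$ factors.*

The assumption is needed. If $n=2$ and $e_2e_1=1$, then $We_1(\#^-h)=e_1h$ is arbitrary.

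The ten fixed words implement the erasers for $\Delta=\{\alpha,\beta\}$. Let $\mathcal A$ have at least two edges. Assign distinct natural numbers to its letters and to its states other than the start state, giving $0$ to the final state. Represent the letter or state numbered $j$ by $\beta^j\alpha\beta^{-j}$, and name the start state $1$. Let $W_{\mathcal A}$ be the table of the resulting entries.

**Proposition 5.3.** *Let $\mathcal A$ be proper. Then $D(W_{\mathcal A})$ is finite iff $1\in L(\mathcal A)$. In that case, $\mathcal A$ has an accepting path of value $1$ with at most $D(W_{\mathcal A})$ edges.*

We also need a version whose result is again proper, so that it can be iterated.

**Lemma 5.4.** *Let $\mathcal A$ be a proper automaton over $\Gamma\ne\emptyset$ with $n\geq2$ edges. There is a proper automaton $\mathcal A'$ over $\Gamma$ and three new letters such that $L(\mathcal A')\cap F(\Gamma)=L(\mathcal A)$. It has $O(|\Gamma|^2)$ edges. Its labels consist of one copy of each label of $\mathcal A$ and $O(n^2+|\Gamma|^2)$ further letter occurrences.*

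### 5.2 Defining a grammar with large derivations

**Definition 5.5 (Register grammar).** A *shape* is a finite list of rules $X\to Y$ and $X\to YZ$, together with a symbol $E$ that has no rule. A *derivation* is a finite parse tree whose leaves are all $E$. A shape is *strict* if no rule has its left-hand symbol on its right-hand side.

A *register grammar of width $m$* equips each unary rule of a shape with two partial functions $\varphi,\psi$ on $\{0,1\}^m$. The nodes of its derivations are *items* $X(s\mid t)$ with $s,t\in\{0,1\}^m$. The leaves have the form $E(s\mid s)$, and the rules apply as follows, where $s'$ is arbitrary:
$$X(s\mid t)\to Y(\varphi(s)\mid\psi(t)),\qquad X(s\mid t)\to Y(s\mid s')\ Z(s'\mid t).$$

A relation on $\{0,1\}^m$ is *local* if, for each $d\leq m$, truncating its pairs to their suffixes of length $d$ leaves at most $2^{d+1}$ distinct pairs. A register grammar is *local* if the graphs of all its functions are.

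One can read $s$ and $t$ as the contents of a register on entering and leaving a procedure. We use the *pair* $(s,t)$ as a recursion counter. The difficulty is that the two recursive calls share only one register value $s'$, which is guessed.

Fix $k\geq2$, and put $Q=2^{k-1}$ and $m=k+\lceil\log 2k\rceil$. A register holds two numbers, of $\lceil\log 2k\rceil$ and $k$ bits. They are written in this order, each with its least significant bit first. For $h<k$ and $u,v<Q$, the *level* of $(0,u\mid h,v)$ is
$$hQ^2+uQ+(Q-1-v).$$
Other register pairs have no level. The first four rules apply only to pairs that have a level. They decrease it by one, or stop at level zero:
$$\begin{aligned}
T(0,u\mid h,v)&\to S(0,u\mid h,v+1)&&\text{if } v<Q-1,\\
T(0,u\mid h,Q-1)&\to S(0,u-1\mid h,0)&&\text{if } u>0,\\
T(0,0\mid h,Q-1)&\to S(0,Q-1\mid h-1,0)&&\text{if } h>0,\\
T(0,0\mid 0,Q-1)&\to E(0,0\mid0,0).
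\end{aligned}$$
The next rules split an item in two and clear the first field of the second half:
$$\begin{aligned}
S(s\mid t)&\to A_0(s\mid s')\ H(s'\mid t),\\
H(g,w\mid h,v)&\to H'(g,w\mid 2h,v)&&\text{if } h<k,\\
H'(g,w\mid h,v)&\to H'(g-1,w\mid h-1,v)&&\text{if } g,h>0,\\
H'(0,w\mid h,v)&\to B_0(0,w\mid h,v).
\end{aligned}$$
The last rules subtract bit by bit, with borrow $c$. For all bits $i,j,c$, let $\delta,c'$ be the bits with $j-i-c=\delta-2c'$. We have the rules
$$\begin{aligned}
A_c(n,2u+i\mid h,2v+j)&\to A_{c'}(n+1,\,u+iQ\mid h,\,v+\delta Q)&&\text{if } n<k-1,\\
B_c(n,2v+j\mid h,2u+i)&\to B_{c'}(n+1,\,v+\delta Q\mid h,\,u+iQ)&&\text{if } n<k-1.
\end{aligned}$$
If $c'=0$, each of these two rules has a variant for $n=k-1$, whose right-hand side has the symbol $T$ and has $0$ in place of $n+1$. Finally, we make the shape strict by routing each rule $X\to X$ through a fresh symbol, using identity functions in the second step.

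**Lemma 5.6.** *This register grammar is local, and its shape does not depend on $k$. The $T$-item of level $\ell$ has a derivation, and each of its derivations has at least $2^\ell$ leaves.*

The top level is $k4^{k-1}-1$, whereas there are only $2^m<4k2^k$ register values.

### 5.3 Encoding the grammar in linear size

We keep the register on top of a stack. Changing it from $s$ to $t$, while writing a letter $x$ below it, then amounts to multiplying by $s^-xt$. Listing these words for all $s$ takes about $m2^m$ letters, which would only give the exponent $N^2/\log^3N$. Instead, we apply Lemma 5.4 at every node of the tree of common suffixes. Most nodes are close to the leaves, where packing is cheap.

In the next lemma, the *base letters* are $0,1,\bar0,\bar1$ and the letter underlying $x$. They have weight 1. The *auxiliary letters* are $y_1,\dots,y_{3m}$, and $y_j$ has weight $j$. We write $\bar t$ for the copy of $t$ over $\{\bar0,\bar1\}$.

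**Lemma 5.7.** *Let $R$ be a nonempty local relation on $\{0,1\}^m$, and let $x$ be a letter or an inverse letter. There is a proper automaton $\mathcal M$ such that the elements of $L(\mathcal M)$ without auxiliary letters are exactly the $s^-x\,\bar t$ with $(s,t)\in R$. It has $O(m^2)$ edges, and its labels have total weight $O(2^m)$.*

When we connect such automata, auxiliary letters left by one traversal might cancel those left by another. Strictness rules this out, and we obtain:

**Proposition 5.8.** *Fix a strict shape. For every local register grammar of this shape and width $m$, and every item $X(s\mid t)$ with $X\neq E$, there is a word $W$ of length $O(2^m)$ such that $D(W)$ is finite iff the item has a derivation. In that case, the item has a derivation with at most $D(W)$ leaves.*

Theorem 4.4 follows by applying this proposition to the $T$-item of top level.

## 6 Conclusion

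For atomic queries, path functions and UIDs, shortest equivalent plans have worst-case length $2^{\Theta(N^2/\log N)}$. This remains true when the schema, the dependencies and all functions but one are fixed. A guarantee of short plans must therefore rest on other restrictions, for instance on the form of the dependencies. We have not determined the least number of functions for which the bound is attained, nor the least number for which plans can be superpolynomial.

## References

1. J. Romero, N. Preda, A. Amarilli, F. Suchanek. Equivalent rewritings on path views with binding patterns. ESWC 2020. Extended version: arXiv:2003.07316.
2. A. Rajaraman, Y. Sagiv, J. D. Ullman. Answering queries using templates with binding patterns. PODS 1995.
3. M. Benedikt, J. Leblay, B. ten Cate, E. Tsamoura. *Generating Plans from Proofs*. Morgan & Claypool, 2016.
4. J. Romero, N. Preda, F. Suchanek. Query rewriting on path views without integrity constraints. arXiv:2010.03527.
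5. M. Bienvenu, M. Ortiz, M. Šimkus. Regular path queries in lightweight description logics: complexity and algorithms. JAIR 53, 2015.
6. L. Boasson, B. Courcelle, M. Nivat. The rational index: a complexity measure for languages. SIAM J. Comput. 10(2), 1981.
7. L. Pierre. Rational indexes of generators of the cone of context-free languages. Theor. Comput. Sci. 95(2), 1992.
8. M. Benois, J. Sakarovitch. On the complexity of some extended word problems defined by cancellation rules. Inf. Process. Lett. 23, 1986.
9. J. Avenhaus, K. Madlener. The Nielsen reduction and P-complete problems in free groups. Theor. Comput. Sci. 32, 1984.
10. P. C. Bell, I. Potapov. On the computational complexity of matrix semigroup problems. Fundam. Inform. 116, 2012.
11. M. Lohrey, B. Steinberg. Submonoids and rational subsets of groups with infinitely many ends. J. Algebra 324, 2010.
12. Yu. Matiyasevich. Simple examples of undecidable associative calculi. Soviet Math. Dokl. 8, 1967.
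13. M. Ladra, P. V. Silva, E. Ventura. Bounding the gap between a free group (outer) automorphism and its inverse. arXiv:1212.6749.
14. N. D. Jones, W. T. Laaser. Complete problems for deterministic polynomial time. Theor. Comput. Sci. 3, 1976.
15. R. C. Lyndon, P. E. Schupp. *Combinatorial Group Theory*. Springer, 1977.
16. A. R. Balasubramanian, R. Majumdar. Pushdown reachability requires $N^2$ time on multitape Turing machines. arXiv:2611.27814.

## A Proofs on Plans and the Upper Bound (Sections 3 and 4)

### A.1 Proof of Property 3.1

Assume both conditions. As the semantics contains $r(a,x)$, every result of the plan is a result of $q$. If an instance satisfies the UIDs and contains $r(a,b')$, then $I^*$ maps to it, level by level, with $a\mapsto a$ and $b\mapsto b'$. Composing this map with the embedding shows that the plan returns $b'$.

Conversely, an equivalent plan returns $b$ on $I^*$, which gives the embedding. Now treat the variables of its semantics as new constants, and chase the resulting instance. The plan returns $x$ there, so the chase contains $r(a,x)$. Every fact added by the chase contains a new element, so $r(a,x)$ is an atom of the semantics. ∎

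### A.2 Proof of Property 4.2

Let $w_1\cdots w_d=\alpha$, where each $w_i$ is $W$ or a fixed word. The tree $I^*$ contains all reduced words over $\Sigma^\pm$. Hence the plan
$$f_{w_1}(a,y_1),\ \dots,\ f_{w_d}(y_{d-1},y_d),\ \mathit{get}(y_d,a,x)$$
is equivalent to $q$ by Property 3.1.

For the other claims, fix a finite $d\leq D(W)$. The set $P$ of products of fewer than $d$ factors is finite and does not contain $\alpha$. Choose a homomorphism $\theta$ to a finite group $G$ with $\theta(\alpha)\notin\theta(P)$. Let $I_0$ have domain $G$, with $a$ as the identity, and the facts $s(g,g\theta(s))$ for $g\in G$ and $s\in\Sigma$. Let $I_1=I_0\cup\{r(a,b)\}$ with $b$ new. Both instances satisfy the UIDs, and $q$ has different results on them.

The only call that distinguishes them is $\mathit{get}$ on $\theta(\alpha)$, and all other calls to $\mathit{get}$ return nothing. By induction on $i\leq d$, the $i$-th call of an adaptive client has as input the image of a product of fewer than $i$ factors. So its first $d$ calls return the same results on $I_0$ and $I_1$, and it must make more than $d$ calls.

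The same induction applies to any embedding of a plan with at most $d$ calls, once the elements other than $a$ are renamed to avoid the constants of the plan. Such a plan has the same results on $I_0$ and $I_1$, so it is not equivalent to $q$. If $D(W)=\infty$, this excludes all plans. ∎

### A.3 Short walks in the chase

Consider an automaton in which each edge is labeled by one relation or inverse relation. A *run* is an accepting path whose label can be followed in $I^*$ from the root back to the root.

**Lemma A.1.** *If such an automaton has $t$ edges and has a run, then it has a run of length $2^{O(t^2/\log t)}$, where the constant is absolute.*

*Proof.* Adding useless edges, assume $t\geq64$, and put $K=\lfloor(\log t)/6\rfloor$. Order the edges. Among the shortest runs, take the lexicographically least one. If two factors of this run can each be substituted for the other, then they are equal, since otherwise one substitution would give a smaller run.

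**Excursions.** An *excursion* is a factor that starts by stepping from a node $y$ down to a child $yx$, and ends at the first return to $y$. Its *letter* is $x$, and its *type* is the pair of its first and last edges.

The subtree below $yx$ depends only on $x$. So excursions of the same type can be substituted for each other, and are equal as sequences of edges. In particular, nested excursions have different types.

Under nesting, the excursions form a forest. Excursions with the same parent, or with no parent, start at the same node. By minimality they start in different states, so there are at most $t$ of them. The length of the run is twice the number of excursions.

**Weights.** Let $n_x$ be the number of edges labeled $x$ or $x^-$, and consider only those $x$ with $n_x>0$. Then $\sum_xn_x=2t$. Put $w(x)=\lceil\log(4t/n_x)\rceil$, and extend $w$ additively to words. As $\sum_x2^{-w(x)}\leq1/2$, the sum of $2^{-w(u)}$ over all words $u$ is at most 2. Thus at most $4\cdot2^{5K}$ pairs of words have total weight at most $5K$.

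Replace each excursion with letter $x$ by a chain of $w(x)$ vertices, attaching its children to the last one. Label each vertex by the type of its excursion and its position in the chain. At most $n_x^2$ types have letter $x$, so the number $M$ of labels satisfies
$$M\leq\sum_xn_x^2\,w(x)\leq\sum_xn_x^2\cdot\frac{4t}{n_x}=8t^2.$$
Sort the labels by decreasing excursion length, then by type, then by position, and identify them with $1,\dots,M$. Labels now increase strictly along downward paths.

**Special labels.** A type is *heavy* if its letter $x$ has $w(x)>K$. This implies $n_x<4t2^{-K}$, so there are at most $8t^22^{-K}$ heavy types.

A type is *repeating* if the following holds. Some excursion, stepping from $y$ to $yx$, contains two excursions $e$ and $e'$ of this type, in this order. They start at nodes $yxu$ and $yxv$ with $w(xu)+w(v)\leq5K$.

In this situation, the factor from the start of $e$ to the start of $e'$ begins and ends in the same state $p$, and it stays in the subtree of $yx$. Two such factors with the same triple $(p,xu,v)$ can be substituted for each other, so they are equal. The factor determines $e$, which is its shortest nonempty prefix of value $1$. Hence there are at most $4t\,2^{5K}$ repeating types.

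A label is *special* if its type is heavy or repeating. Each type has $O(\log t)$ labels, so there are $B=O(t^{11/6}\log t)$ special labels. We claim:

> $(*)$ If a vertex $z$ has a non-special label, then no non-special label occurs twice among its descendants at distance at most $2K$.

Indeed, let the excursion of $z$ step from $y$ to $yx$, so that $w(x)\leq K$. Two descendants with the same label belong to two excursions of the same type, both strictly inside that of $z$. These start at nodes $yxu$ and $yxv$. The chains corresponding to the letters of $u$ lie between $z$ and the first descendant, so $w(u)\leq2K$. Likewise $w(v)\leq2K$. Thus the type is repeating, which proves $(*)$.

**Counting.** Given a vertex, let $z_0,\dots,z_j$ be the vertices at depths $0,K,\dots,jK$ on the path leading to it, with $j$ maximal. Put $c_i=\lfloor\mathrm{label}(z_i)/K\rfloor$. The $c_i$ increase strictly, so there are at most $2^{M/K+1}$ possible sequences $(c_i)$.

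Call an index $i<j$ *regular* if $i+2\leq j$ and the path from $z_i$ to $z_{i+2}$ has no special label. A special label occurs at most once on the whole path, and it affects at most three indices. So at most $3B+1$ indices are irregular. There are at most $2^{M/K}$ choices for the set of irregular indices.

Fix this set and the sequence $(c_i)$. There are at most $t$ choices for $z_0$. Given $z_i$ with $i$ irregular, there are at most $t^K$ choices for $z_{i+1}$. Given $z_j$, there are at most $t^K$ choices for the vertex itself.

Now let $i$ be regular, and let $z_i$ be given. Immediately below each candidate for $z_{i+1}$ there is a downward path of $K$ vertices, all with non-special labels in the interval $[c_iK,(c_{i+2}+1)K)$. The paths of different candidates are disjoint, so by $(*)$ they share no label. Thus there are at most $c_{i+2}-c_i+1\leq2^{c_{i+2}-c_i}$ candidates. The product of these bounds over all regular $i$ is at most $2^{2M/K}$.

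Altogether, the forest has at most $2^{4M/K+1}\,t^{K(3B+2)+1}$ vertices. The logarithm of this number is $O(t^2/\log t)+O(t^{11/6}\log^3t)=O(t^2/\log t)$. ∎

### A.4 Proof of Theorem 4.3

Take an equivalent plan and an embedding $\mu$ as in Property 3.1. Some call, to a function $f$, contributes the atom $r(a,x)$. Both arguments of this atom are input or output positions of $f$. Let $a$ occupy position $j$. If $j=0$, this call alone is an equivalent plan, so assume $j>0$.

Let $v$ be the image under $\mu$ of the input of this call. Tracing inputs back through the plan shows that $v$ is reachable from $a$ by a chain of calls on $I^*$.

We build an automaton with start state $o$. For each function with skeleton $s_1\cdots s_n$, add a path from $o$ labeled $s_1\cdots s_ns_n^-\cdots s_2^-$. For each output $x_i$, duplicate the edge that completes the prefix $s_1\cdots s_ns_n^-\cdots s_{i+1}^-$, and redirect the copy to $o$. These prefixes are the words $w_{f,i}$ of [1]. Successors in $I^*$ are unique, so following such a prefix means moving from the input of a successful call to its output $x_i$.

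Finally, add a path from $o$ to a new final state, labeled by the first $j$ letters of the skeleton of $f$. This word leads to the root from $v$, and from no other node. The runs of the automaton therefore correspond to the chains of calls from $a$ to $v$. It has at most $4N$ edges, so Lemma A.1 gives a chain of $2^{O(N^2/\log N)}$ calls.

Write this chain with fresh variables, and append a call to $f$ on its last value. In this last call, put $a$ and $x$ at the same two positions as before, and fresh variables at the other outputs. If $x$ is at the input position, use $x$ for the last value of the chain. The resulting plan satisfies Property 3.1. ∎

## B Proofs on Packing (Section 5.1)

### B.1 Proof of Lemma 5.1

If a state is named $1$, take a new letter $o$ and replace every name $[p]$ by $[p]o$. This conjugates all entries by $o$, and the new names freely generate a subgroup together with $\Gamma$. We may therefore treat all names as new letters.

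Cut the sequence of edges into maximal paths. If one of them is closed and has value $1$, delete it and start again. This does not change the product, and it never happens if $\mathcal A$ is proper. In the end, the product is
$$[p_1]^-g_1[p_1']\ \cdots\ [p_j]^-g_j[p_j'],$$
where each $g_i$ is reduced, $p_i'\neq p_{i+1}$, and $p_i\neq p_i'$ whenever $g_i$ is empty. This word is reduced. So it equals $1$ only if $j=0$. It equals $[p]^-g[p']\neq1$ only if $j=1$ and $(p_1,g_1,p_1')=(p,g,p')$. ∎

### B.2 Proof of Lemma 5.2

Write the product as a sequence of *marks* $\#$ and $\#^-$ and of *pieces*. A piece is either some $e_i$ from a copy of $W$, or the element $h$ of an eraser. We call pieces of the second kind *wild*, even if $h=1$.

Fix a free reduction of the product. All marks cancel, so they are matched in well-nested pairs, and the factor enclosed by a pair has value $1$. A piece *belongs* to the innermost pair that encloses it, and it is *outer* if there is no such pair. The pieces that belong to a pair multiply, in order, to $1$. The outer pieces multiply to the whole product.

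Each pair contains a mark $\#$, which has some $e_i$ immediately on each side. One of these two pieces belongs to the pair. No nonempty product of the $e_i$ is $1$, so a wild piece must belong to the pair as well.

The number of wild pieces equals the number of marks $\#^-$, which is the number of pairs. Hence no wild piece is outer.

There is at least one mark, so there is an outermost pair, and its mark $\#$ is adjacent to an outer piece. Finally, two pieces from the same copy of $W$ cannot both be outer. The marks between them are all positive, and so cannot be matched with each other. ∎

### B.3 Proof of Proposition 5.3

Put $W=W_{\mathcal A}$. The word $W$ and the ten fixed words are the entries of an automaton $\mathcal U$ over $\{\alpha,\beta,\#\}$ with three states, named $1,\lambda,\rho$. Its edges are:

- a loop labeled $W$ at $1$;
- an edge labeled $\#^-$ from $1$ to $\lambda$, and an empty edge back;
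- an empty edge from $1$ to $\rho$, and an edge labeled $\#^-$ back;
- loops labeled $\alpha$, $\beta$ and $\beta^-\alpha^-$ at both $\lambda$ and $\rho$.

These three loop labels generate $F(\{\alpha,\beta\})$ as a monoid. So a path from $1$ to $1$ spells a product of erasers and copies of $W$, and every such product arises in this way.

If $1\in L(\mathcal A)$, then the entries along an accepting path of value $1$ multiply to $\alpha$, the name of the final state. Each entry can be cut out of $W$ by erasers, so $D(W)$ is finite.

Conversely, let $d=D(W)$ be finite. By Lemma 5.1, the automaton $\mathcal U$ has a path from $1$ to $1$ with value $\alpha$ and at most $d$ edges. As $\mathcal A$ is proper, Lemma 5.1 shows that its entries satisfy the assumption of Lemma 5.2. Hence $\alpha$ is a product of at most $d$ entries of $\mathcal A$. Lemma 5.1 now gives the required path in $\mathcal A$. ∎

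### B.4 Proof of Lemma 5.4

Let $c,d,\#$ be the new letters, and put $\Delta=\Gamma\cup\{c,d\}$. After removing useless isolated states, $\mathcal A$ has $O(n)$ states. Name them $c^jdc^{-j}$ for $j=0,1,\dots$, and let $W$ be the table of the entries. Let $p_0$ and $p_1$ be the start and final states of $\mathcal A$.

The automaton $\mathcal A'$ has a *hub* with a loop labeled $W$. An edge labeled $[p_0]$ leads from its start state to the hub, and an edge labeled $[p_1]^-$ leads from the hub to its final state.

We attach two copies of the graph that reads the reduced words over $\Delta^\pm$. This graph has an initial state and one state for each possible last letter.

- The first copy is entered from the hub, at its initial state, by an edge labeled $\#^-$. Each of its states has an empty edge to the hub.
- The second copy is entered by an empty edge. Each of its states has an edge labeled $\#^-$ to the hub.

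The size bounds are immediate. The nonempty paths from the hub to itself spell exactly the nonempty products of erasers and copies of $W$. By Lemmas 5.1 and 5.2, none of them has value $1$. Any closed path through the hub can be rotated to start there, which conjugates its value. A nonempty closed path that avoids the hub has a nonempty reduced label. So $\mathcal A'$ is proper.

For $g\in F(\Gamma)$, we have $g\in L(\mathcal A')$ iff $[p_0]^-g[p_1]$ is a product of erasers and copies of $W$. By Lemma 5.2, this holds iff it is a product of entries. By Lemma 5.1, that holds iff $g\in L(\mathcal A)$. ∎

## C Proofs on Register Grammars (Sections 5.2 and 5.3)

### C.1 Proof of Lemma 5.6

The list of rules does not depend on $k$, and each unary rule tests and changes its two registers separately. On each field, it acts by a restriction of one of the following maps: the identity, a constant, adding or subtracting 1, doubling, or halving while setting the leading bit to a constant. No overflow occurs.

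For each of these maps, the $d$ leading bits of the argument leave at most two possibilities for the $d$ leading bits of the result. A suffix of a register consists of leading bits of the second field, or of the whole second field and leading bits of the first. This proves locality.

From $A_0(0,u\mid g,w)$, the rules perform $k$ rounds of binary subtraction, while rotating $u$ back to its original value. They reach $T(0,u\mid g,w-u)$ if $w\geq u$, and are stuck otherwise. Similarly, $H(g,w\mid h,v)$ with $h<k$ reaches $T(0,w-v\mid2h-g,v)$ if $g\leq2h$ and $w\geq v$, and is stuck otherwise.

Let $S(0,u\mid h,v)$ have level $\ell$, and let the guessed register be $(g,w)$. The derivation continues from
$$T(0,u\mid g,\,w-u)\qquad\text{and}\qquad T(0,\,w-v\mid2h-g,\,v).$$
The guess $(g,w)=(h,u+v)$ fits in a register, and gives two items of level $\ell$. By induction, every $T$-item with a level has a derivation.

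Consider any other guess in a derivation. Both items must have a level, since otherwise no rule applies to them. One of these levels exceeds $\ell$:

- the first, if $g>h$, or if $g=h$ and $w<u+v$;
- the second, if $g<h$, or if $g=h$ and $w>u+v$.

We now prove the bound on leaves by induction on the size of the derivation. It is clear at level 0. A $T$-item of level $\ell+1$ leads to an $S$-item of level $\ell$. Below it, there are either two disjoint derivations of $T$-items of level $\ell$, or one of a $T$-item of level at least $\ell+1$. Both cases give at least $2^{\ell+1}$ leaves. ∎

### C.2 Proof of Lemma 5.7

A *node of height $i$* is a pair $(\sigma,\tau)$ formed by the suffixes of length $m-i$ of some pair in $R$. Its children are the nodes $(b\sigma,b'\tau)$ with $b,b'\in\{0,1\}$. This defines a tree with at most $2^{m-i+1}$ nodes of height $i$.

For each node $(\sigma,\tau)$ of height $i$, we build a proper automaton with $O((i+1)^2)$ edges, over the base letters and $y_1,\dots,y_{3i}$. Its accepted values without auxiliary letters will be
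$$\{u^-x\,\bar v\ :\ (u\sigma,v\tau)\in R\}.$$

At height 0, we use one edge labeled $x$. At height $i>0$, take the disjoint union of the at most four automata of the children, and add new start and final states. For the child $(b\sigma,b'\tau)$, add an edge labeled $b^-$ from the new start state to its start state. Also add an edge labeled $\overline{b'}$ from its final state to the new final state.

The result is proper, because each closed path lies within one child. Each accepting path crosses exactly one child, so the accepted values without auxiliary letters are the required ones. Now apply Lemma 5.4 with the new letters $y_{3i-2},y_{3i-1},y_{3i}$.

The union has $O(i^2)$ edges over $O(i)$ letters. So this step keeps each old label once, and adds $O(i^4)$ letter occurrences of weight $O(i)$. The automaton $\mathcal M$ at the root thus has total weight
$$\sum_{i=0}^m2^{m-i+1}\cdot O\big((i+1)^5\big)=O(2^m).\qquad∎$$

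### C.3 The control automaton

We associate a *control automaton* with every shape. Each symbol $X$ has states $X^{\rm in}$ and $X^{\rm out}$, which coincide only for $X=E$. Each binary rule for $X$ has its own *middle state*, which also counts as a state of $X$.

Each occurrence $z$ of a symbol $Y$ on the right of a rule for $X$ is a letter. It has a state $p_z$ before it and a state $p'_z$ after it. For a unary rule, these are $X^{\rm in}$ and $X^{\rm out}$. For a binary rule, the first occurrence lies between $X^{\rm in}$ and the middle state, and the second between the middle state and $X^{\rm out}$. The edges are
$$p_z\xrightarrow{\ z\ }Y^{\rm in}\qquad\text{and}\qquad Y^{\rm out}\xrightarrow{\ z^-\ }p'_z.$$

**Lemma C.1.** *The control automaton is proper. Its paths of value $1$ from $X^{\rm in}$ to $X^{\rm out}$ are exactly the left-to-right traversals of derivations of $X$. If the shape is strict, there is no path $\omega\pi\omega$ in which $\omega$ is an edge and the value of $\pi$ is an integer power of the label of $\omega$.*

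*Proof.* In the label of a path, an inverse letter $y^-$ is followed by a positive letter $z$ only at a middle state. Then $y$ is a first occurrence of a binary rule, and $z$ is a second occurrence.

This property of all factors $y^-z$ survives the deletion of a factor $z_0z_0^-$ with $z_0$ positive. Indeed, a new factor could only arise from $y^-z_0z_0^-z$, where $z_0$ would be both a second and a first occurrence. The property excludes factors $z^-z$. So a path of value $1$ is well bracketed, with positive letters as opening brackets.

Such a path is a sequence of blocks $z\cdots z^-$, each leading from $p_z$ to $p'_z$. Hence a nonempty path of value $1$ joins two states of the same symbol, and moves strictly forward in the order in, middle, out. This proves properness. The description by derivations follows by induction on the nesting of blocks.

For the last claim, let $\omega$ have label $z$ or $z^-$, where $z$ is an occurrence of $Y$ in a rule for $X\neq Y$. Let $\pi$ have value $z^j$. If $j\neq0$, then the parts of $\pi$ before its first surviving letter and after its last surviving letter have value $1$. In each case we obtain a path of value $1$:

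| Label of $\omega$ | Exponent | Path of value $1$ |
|---|---|---|
| $z$ | $j\geq0$ | a prefix of $\pi$, from $Y^{\rm in}$ to $p_z$ |
| $z$ | $j<0$ | a suffix of $\pi$, from $p'_z$ to $p_z$ |
| $z^-$ | $j\leq0$ | a prefix of $\pi$, from $p'_z$ to $Y^{\rm out}$ |
| $z^-$ | $j>0$ | a prefix of $\pi$, from $p'_z$ to $p_z$ |

Each of these paths changes symbol or moves backward, which is impossible. ∎

### C.4 Proof of Proposition 5.8

**The automaton.** We give each control edge $\omega$ a relation $R_\omega$. For a unary rule, the opening edge gets the pairs $(u,\varphi(u))$, and the closing edge gets the pairs $(\psi(u),u)$. The edges of binary rules get the identity. All these relations are local, and we discard edges whose relation is empty.

By Lemma C.1, a derivation of $X(s\mid t)$ is the same as a control path of value $1$ from $X^{\rm in}$ to $X^{\rm out}$, together with registers along it. The registers must start with $s$, end with $t$, and respect the relations $R_\omega$.

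Give each control state $p$ its own *bit letters* $0_p,1_p$, and write $u_p$ for the register $u$ spelled with them. Consider a control edge $\omega$ from $p$ to $p'$ with label $x_\omega$. Lemma 5.7 gives an automaton $\mathcal M_\omega$ for the words $u_p^-\,x_\omega\,v_{p'}$ with $(u,v)\in R_\omega$. We use disjoint sets of auxiliary letters for different $\omega$.

Replace each $\omega$ by $\mathcal M_\omega$, attached by empty edges. Add a start state with an edge to $X^{\rm in}$ labeled $s_{X^{\rm in}}$. Add a final state with an edge from $X^{\rm out}$ labeled $(t_{X^{\rm out}})^-$. Call the result $\mathcal A$. Every derivation of $X(s\mid t)$ gives an accepting path of value $1$.

**Auxiliary letters do not cancel across traversals.** Consider a path of $\mathcal A$ between control states. Suppose that it traverses $\mathcal M_{\omega_1},\dots,\mathcal M_{\omega_n}$ with reduced values $g_1,\dots,g_n$, and that its value has no auxiliary letter. We claim that no $g_i$ has one.

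Otherwise, some auxiliary letters from different $g_i$ must cancel. Look at an innermost such cancellation. It involves indices $i<j$ such that $g_{i+1},\dots,g_{j-1}$ have no auxiliary letter, and the last auxiliary letter of $g_i$ cancels the first one of $g_j$. The auxiliary alphabets are disjoint, so $\omega_i=\omega_j$. Moreover,
$$\gamma\,g_{i+1}\cdots g_{j-1}\,\gamma'=1,$$
where $\gamma$ and $\gamma'$ are words over the base letters of $\mathcal M_{\omega_i}$.

Apply the homomorphism that deletes all bit letters. It maps $\gamma$ and $\gamma'$ to powers of $x_{\omega_i}$. By Lemma 5.7, it maps each intermediate $g_l$ to $x_{\omega_l}$. So the control path $\omega_{i+1}\cdots\omega_{j-1}$ has as its value a power of $x_{\omega_i}$. This contradicts Lemma C.1, and proves the claim.

**Properness.** A nonempty closed path of value $1$ cannot stay inside one $\mathcal M_\omega$. So we may rotate it to start at a control state. By the claim, deleting the bit letters yields a nonempty closed control path of value $1$. This contradicts Lemma C.1, so $\mathcal A$ is proper.

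**Registers match.** Take an accepting path of value $1$. By the claim, its value has the form
$$\delta_0\,x_{\omega_1}\,\delta_1\cdots x_{\omega_n}\,\delta_n.$$
Here $\delta_i=u_{p_i}v_{p_i}^-$, where $p_i$ is the $i$-th control state on the path, $u$ is the register written on arriving there, and $v$ is the register read on leaving.

Suppose that some $\delta_i$ is nontrivial, and consider two consecutive nontrivial ones, $\delta_i$ and $\delta_j$. Either the control path between them has a nontrivial value, or $p_i\neq p_j$ by Lemma C.1. In both cases, their reduced forms cannot cancel against each other. So a bit letter survives in the product, a contradiction.

Hence all $\delta_i$ equal $1$. The registers match and the control path has value $1$, so we obtain a derivation of $X(s\mid t)$. It has no more leaves than the accepting path has edges.

**Size.** The shape is fixed, so there are boundedly many automata $\mathcal M_\omega$ and base letters. Give the final state the number 0. Number the letters by increasing weight, so that a letter of weight $j$ has a number in $O(j)$. Then number the remaining states other than the start state.

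In $W_{\mathcal A}$, the labels contribute $O(2^m)$ letters by Lemma 5.7. There are $O(m^2)$ edges and states, so names and marks contribute $O(m^4)$ letters. Proposition 5.3 completes the proof with $W=W_{\mathcal A}$. ∎

## D Proofs of the Lower Bounds (Section 4.2)

### D.1 Proof of Theorem 4.4

Apply Proposition 5.8 to the grammar of Section 5.2 and its $T$-item of level $k4^{k-1}-1$. We obtain a word $W$ of length at most $C_0k2^k$, for an absolute constant $C_0\geq1$. By Lemma 5.6,
$$2^{k4^{k-1}-1}\leq D(W)<\infty.$$
Given a large $N$, take the largest $k$ with $C_0k2^k\leq N$. Then $k2^k=\Omega(N)$ and $k\leq\log N$, so
$$k4^k=(k2^k)^2/k=\Omega(N^2/\log N).$$
Property 4.2 gives all claims. ∎

### D.2 Proof of Theorem 4.5

By Property 4.2, the problem is a case of submonoid membership in a free group, which is in PTIME [8].

For hardness, we reduce from nonemptiness of context-free grammars, which is PTIME-complete under logspace reductions [14]. We may assume that there is at least one rule. Replace terminals and empty right-hand sides by $E$, and split long rules, to obtain a shape with start symbol $X$.

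Let $\mathcal A$ be its control automaton, with start state $X^{\rm in}$ and final state $X^{\rm out}$. By Lemma C.1, it is proper, and $1\in L(\mathcal A)$ iff the language of the grammar is nonempty. The word $W_{\mathcal A}$ is computable in logarithmic space. Proposition 5.3 and Property 4.2 complete the reduction. ∎

### D.3 Proof of Proposition 4.6

Let $U=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $V=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$. Embed $F(\Sigma)$ in $\mathrm{SL}_2(\mathbb Z)$ by sending its five letters to $V^jUV^{-j}$ for $0\leq j\leq4$, with $\alpha\mapsto U$. The ten fixed matrices are the images of the fixed words, and the target is $U$.

Take an instance of Subset Sum, with numbers $a_1,\dots,a_n$ and target $b$ in binary. Let $\mathcal A$ have states $0,\dots,n+1$, start state $0$, final state $n+1$, and a single letter $z$. For $1\leq i\leq n$, it has two edges from $i-1$ to $i$, one empty and one labeled $z^{a_i}$. A last edge, labeled $z^{-b}$, leads from $n$ to $n+1$.

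This automaton is acyclic, hence proper, and $1\in L(\mathcal A)$ iff the instance has a solution. By Proposition 5.3, this holds iff $U$ lies in the semigroup generated by the fixed matrices and the image of $W_{\mathcal A}$.

It remains to compute that image. Each label $z^e$ becomes $\beta^j\alpha^e\beta^{-j}$ with $j=O(n)$, and $U^e=\left(\begin{smallmatrix}1&2e\\0&1\end{smallmatrix}\right)$. So the image of $W_{\mathcal A}$ is a product of polynomially many matrices with entries of polynomial bit length, and it can be computed in polynomial time. ∎
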